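# VALUE REGULARITY UNDER LIPSCHITZ POLICY RESTRICTION IN MEAN-FIELD CONTROL: A CLASSIFICATION OF ACTION SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the value $V_L$ of a mean-field control problem whose relaxed policies are restricted to $L$-Lipschitz kernels. It converges uniformly to the unrestricted value, yet its known Hölder exponent tends to zero like $1/\log L$. We determine exactly for which compact action spaces this loss can occur. If there are at most three actions, or four actions forming a Hamming square, then $V_L$ has a Hölder exponent and constant independent of $L$, on every compact state space. For every other action space, including an interval, we construct a single model whose unrestricted value is identically zero, while the best Hölder exponent of $V_L$ is asymptotic to $\log(1/\beta)/\log L$, where $\beta$ is the discount factor. In the first case, the table bias of finite-net Q-learning has a bound independent of $L$. In the second, the exponent of the existing bound is asymptotically sharp.

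## 1 INTRODUCTION

We consider a planner who observes the law $\mu$ of a population of labelled agents and chooses a kernel $\pi$ that assigns them random actions. Rewards and transitions depend on the joint law $\mu\otimes\pi$. To make the planner's action set compact, Anonymous (2026) restricts $\pi$ to be $L$-Lipschitz and runs Q-learning on finite nets. The discretisation error is then governed by the Hölder exponent of the restricted value $V_L$.

That analysis proves that $V_L$ converges uniformly to the unrestricted value $V^\star$, which has a fixed Hölder exponent. For large $L$, however, the exponent it obtains for $V_L$ is

$$\alpha_L=\frac{\log(1/\beta)}{\log(K_0(1+L))},$$

where $K_0$ is a constant of the dynamics. The guarantee therefore deteriorates as the restriction is removed. We ask whether $V_L$ really becomes rough as it approaches $V^\star$.

The two exponents come from different ways of responding to a change in $\mu$. An unrestricted planner transports the actions together with the agents. This can destroy the Lipschitz property, so the restricted analysis keeps the same kernel and pays a factor $1+L$ at each step. The question is whether the planner can choose another $L$-Lipschitz kernel and avoid that factor.

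**Contributions.** We answer this question for every compact metric action space. With at most three actions, or on the square, the factor $1+L$ can be replaced by a constant depending only on the action space (Theorem 5). For two or three equidistant actions, the constant 19 suffices. On every other action space, a factor of order $L$ can be unavoidable, and one fixed model makes it compound at every step for all large $L$ (Theorem 6). Both conclusions carry over to finite-net Q-learning (Corollary 9).

**Related literature.** Hölder regularity of the unrestricted value is due to Motte and Pham (2022), and to Mekkaoui and Pham (2026) for labelled populations. Gu et al. (2021) and Carmona et al. (2023) analyse Q-learning on discretised population laws. The closest results are Theorems 6 and 9 of Anonymous (2026), whose framework we use. We know of no earlier $L$-independent Hölder estimate for $V_L$ on general compact state spaces, or counterexample to one.

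Optimising a linear score over Lipschitz kernels is also the individual-fairness programme of Dwork et al. (2012). Stability bounds for a fixed Lipschitz predictor, such as those of Taturyan et al. (2026), scale with $L$. Our results concern the optimal value of the programme. Epasto et al. (2020) construct a Lipschitz soft-max supported on nearly optimal actions. We need such a support property for every undominated Lipschitz kernel.

Our exceptional spaces have appeared in convex geometry: they are the finite metric spaces whose Kantorovich–Rubinstein ball is a zonotope (Alexander et al., 2021, Proposition 3.9). That result is not used in the proofs. For infinite action spaces, we use tent functions of the kind that embed $\ell_1$ in transportation-cost spaces (Cúth and Johanis, 2017; see also Khan et al., 2019). One step of the three-action argument follows the idea of the planar retractions of Karlovitz (1972).

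## 2 PROBLEM FORMULATION

### 2.1 RELAXED MEAN-FIELD CONTROL

Let $I=[0,1]$, and let $(\mathcal X,d)$ and $(A,d_A)$ be compact metric spaces with $|A|\ge2$. Products carry the sum metric. Write $Z=I\times\mathcal X$, with metric $\rho$ and diameter $\Delta$. The symbol $\mathcal W$ denotes the 1-Wasserstein distance. Fix $\beta\in(0,1)$ and $\lambda\in\mathcal P(I)$, and let $\mathcal P_\lambda(Z)$ be the set of laws with label marginal $\lambda$.

A model consists of a bounded Borel reward $f(z,a,\nu)$ and an $\mathcal X$-valued Borel transition $F(z,a,\nu,e,e^0)$. Here $\nu\in\mathcal P(Z\times A)$, and $e,e^0$ are the idiosyncratic and common noises.

**Assumption 1.** There are constants $L_f,L_F$ such that, for all arguments and with $r=\rho(z,z')+d_A(a,a')+\mathcal W(\nu,\nu')$,

$$|f(z,a,\nu)-f(z',a',\nu')|\le L_fr,\qquad \mathbb E_e\,d\big(F(z,a,\nu,e,e^0),F(z',a',\nu',e,e^0)\big)\le L_Fr.$$

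All models below satisfy this assumption. For $\nu=\mu\otimes\pi$, put $\overline f(\nu)=\int f(z,a,\nu)\,\mathrm d\nu$. Let $\overline F(\nu,e^0)$ be the law of $(u,F(u,x,a,\nu,e,e^0))$ when $(u,x,a)\sim\nu$ and $e$ is independent. With $c_0=2L_f$ and $K_0=1+2L_F$, an optimal coupling gives

$$|\overline f(\nu)-\overline f(\nu')|\le c_0\mathcal W(\nu,\nu'),\qquad \mathcal W\big(\overline F(\nu,e^0),\overline F(\nu',e^0)\big)\le K_0\mathcal W(\nu,\nu').\tag{1}$$

Let $\mathcal K_L$ be the set of $L$-Lipschitz maps $Z\to(\mathcal P(A),\mathcal W)$. It is convex, and compact for the uniform metric $d_\infty$. For $\pi,\pi'\in\mathcal K_L$,

$$\mathcal W(\mu\otimes\pi,\mu'\otimes\pi')\le(1+L)\mathcal W(\mu,\mu')+d_\infty(\pi,\pi').\tag{2}$$

Estimates (1)–(2) are Lemma 14 of Anonymous (2026). The restricted value $V_L$ is the fixed point of the $\beta$-contraction

$$[\mathcal T_LV](\mu)=\max_{\pi\in\mathcal K_L}\Big\{\overline f(\mu\otimes\pi)+\beta\,\mathbb E\,V\big(\overline F(\mu\otimes\pi,e^0)\big)\Big\}$$

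on $C(\mathcal P_\lambda(Z))$. The expression in braces at $V=V_L$ is $Q_L(\mu,\pi)$. Taking the supremum over all Borel kernels instead defines $V^\star$. We write

$$\mathrm H(V)=\sup\{\alpha\in(0,1]:V\text{ is }\alpha\text{-Hölder on }\mathcal P_\lambda(Z)\}.$$

### 2.2 ATTAINABLE LAWS

**Definition 2 (Sensitivity).** Let $\mathcal C_L(\mu)=\{\mu\otimes\pi:\pi\in\mathcal K_L\}$. The sensitivity $\Lambda_L$ is the least constant $\Lambda\ge1$ such that

$$d_{\mathrm{Haus}}\big(\mathcal C_L(\mu),\mathcal C_L(\mu')\big)\le\Lambda\,\mathcal W(\mu,\mu')\qquad\text{for all }\mu,\mu'\in\mathcal P_\lambda(Z),$$

where $d_{\mathrm{Haus}}$ is the Hausdorff distance induced by $\mathcal W$.

By (2), $\Lambda_L\le1+L$. For a Lipschitz score $\phi$ on $Z\times A$, put $\Phi_\phi(\mu)=\max_{\nu\in\mathcal C_L(\mu)}\int\phi\,\mathrm d\nu$.

**Proposition 3 (Duality and regularity).** *For all $\mu,\mu'$,*

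$$d_{\mathrm{Haus}}\big(\mathcal C_L(\mu),\mathcal C_L(\mu')\big)=\sup_{\operatorname{Lip}(\phi)\le1}|\Phi_\phi(\mu)-\Phi_\phi(\mu')|.\tag{3}$$

*If $\Lambda_L\le\Lambda$, $\alpha\in(0,1]$ and $\beta(K_0\Lambda)^\alpha<1$, then*

$$|V_L(\mu)-V_L(\mu')|\le C_\alpha\mathcal W(\mu,\mu')^\alpha,\qquad C_\alpha=\frac{c_0\Lambda\Delta^{1-\alpha}}{1-\beta(K_0\Lambda)^\alpha}.\tag{4}$$

The proof is in Appendix A.

## 3 CLASSIFICATION OF ACTION SPACES

**Definition 4.** A *square* is a space isometric to $\{0,1\}^2$ with a positive multiple of the Hamming metric. We call $A$ *flexible* if it has at most three points or is a square, and *rigid* otherwise.

**Theorem 5 (Uniform regularity).** *Let $A$ be flexible, and let $\kappa$ be the ratio of its largest to its smallest positive distance. For every compact $\mathcal X$, every $\lambda$ and every $L\ge0$,*

$$\Lambda_L\le16\kappa^2+3.$$

*Hence, in every model, (4) holds with an exponent and a constant independent of $L$.*

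The proof is in Appendix B. A kernel that uses an action much worse than the best one can be improved on a ball of radius $O(1/L)$, without harming any agent or raising its Lipschitz constant. An undominated kernel can thus vary quickly only among actions whose scores differ by $O(1/L)$. These two scales cancel.

**Theorem 6 (Collapse of the exponent).** *Let $A$ be rigid. There are an integer $k$, a constant $c>0$, and one model on $\mathcal X=[0,1]^{k+1}$ with the $\ell_1$ metric, such that the following hold for every $\beta$ and $\lambda$.*

*(i) The unrestricted value is $V^\star\equiv0$.*

*(ii) For all sufficiently large $L$, we have $cL\le\Lambda_L\le1+L$ and*

$$\frac{\log(1/\beta)}{\log(K_0(1+L))}\le\mathrm H(V_L)\le\gamma_L:=\frac{\log(1/\beta)}{\log(cL)}.$$

*The model uses neither labels nor common noise. One can take $k=3$ if $A$ is infinite, and $k\le\binom{|A|}2$ otherwise.*

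The proof is in Appendices C–D. It uses a kernel that saturates the Lipschitz constraint along every edge of a lattice. Changing a certain action statistic at one site forces a change at one of the next sites, where the population is much larger. A small displacement of agents therefore has no cheap correction.

Together, the two theorems give the classification.

**Corollary 7.** *For a compact metric action space, the following are equivalent.*

1. *It has at most three points or is a square.*
2. *For every $\mathcal X$ and $\lambda$, $\sup_L\Lambda_L<\infty$.*
3. *In every model, $\inf_L\mathrm H(V_L)>0$.*

In particular, four equidistant actions are rigid, as are the four corners of any non-square $\ell_1$ rectangle. By (3), the same dichotomy holds for a single linear optimisation over Lipschitz kernels. Its worst-case sensitivity to the input law is either bounded in $L$ or of order $L$.

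**Remark 8 (Finite individual state spaces).** Collapse of the exponent requires infinite $\mathcal X$. If $\mathcal X$ is finite, multiply the label metric by $1+L$. Assumption 1 and (1) persist, and all kernels in $\mathcal K_L$ now have a Lipschitz bound independent of $L$. The proof of (4) then gives a fixed exponent, with a constant that may depend on $L$. In particular, the exponent does not collapse in the congestion benchmark of Anonymous (2026).

## 4 CONSEQUENCES FOR FINITE-NET Q-LEARNING

Let $\mathcal R_\mu\subset\mathcal P_\lambda(Z)$ and $\mathcal R_\pi\subset\mathcal K_L$ be finite nets of radii $\epsilon_\mu$ and $\epsilon_\pi$. Let $\Pi$ be a Borel nearest-neighbour map onto $\mathcal R_\mu$. The learner of Anonymous (2026) converges to the table $Q_{\mathcal R}$ solving

$$Q_{\mathcal R}(\mu,\pi)=\overline f(\mu\otimes\pi)+\beta\,\mathbb E\max_{\pi'\in\mathcal R_\pi}Q_{\mathcal R}\big(\Pi\overline F(\mu\otimes\pi,e^0),\pi'\big).$$

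Its bias is $B_{\mathcal R}=\max_{\mathcal R_\mu\times\mathcal R_\pi}|Q_{\mathcal R}-Q_L|$. The greedy policy $\pi_{\mathcal R}(\mu)$ maximises $Q_{\mathcal R}(\Pi\mu,\cdot)$, with fixed tie-breaking, and has value $V^{\pi_{\mathcal R}}$.

**Corollary 9 (Discretisation error).**

*(i) Let $A$ be flexible. Take $\alpha,C_\alpha$ from (4) with $\Lambda=16\kappa^2+3$, and put $\varpi(r)=c_0r+\beta C_\alpha(K_0r)^\alpha$. For every $L$,*

$$B_{\mathcal R}\le\frac{\beta\big(C_\alpha\epsilon_\mu^\alpha+\varpi(\epsilon_\pi)\big)}{1-\beta},\qquad V_L-V^{\pi_{\mathcal R}}\le\frac{2B_{\mathcal R}+C_\alpha\epsilon_\mu^\alpha+\varpi(\epsilon_\pi)+\varpi((1+L)\epsilon_\mu)}{1-\beta}.$$

*(ii) In the model of Theorem 6, fix a sufficiently large $L$. There is $c'>0$, depending on $L$ and $\beta$, such that for all sufficiently small $\epsilon_\mu$ and every $\epsilon_\pi>0$, some nets of these radii have $B_{\mathcal R}\ge c'\epsilon_\mu^{\gamma_L}$.*

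The proof is in Appendix E. Since $\gamma_L/\alpha_L\to1$, part (ii) shows that the exponent $\alpha_L$ in the earlier bias bound is asymptotically sharp on every rigid action space.

## 5 CONCLUSION AND LIMITATIONS

Lipschitz policy restriction preserves a uniform Hölder exponent in all models exactly when there are at most three actions or the actions form a square. On every other action space, it can turn a constant value into one with exponent of order $1/\log L$.

The negative result is a worst-case statement. It uses very unevenly weighted populations, and the roughness has small amplitude, as uniform convergence of $V_L$ requires. The construction also uses an $\ell_1$ state space. We do not classify the action spaces for a prescribed state space, such as an interval or a Euclidean ball. The constant in Theorem 5 has not been optimised.

## REFERENCES

M. Alexander, M. Fradelizi, L. C. García-Lirola, and A. Zvavitch. Geometry and volume product of finite dimensional Lipschitz-free spaces. *Journal of Functional Analysis*, 280, 2021. arXiv:1911.10642.

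Anonymous. Mean-field Q-learning for heterogeneous multi-agent systems with convergence guarantees. Submission to ICLR 2027, 2026.

R. Carmona, M. Laurière, and Z. Tan. Model-free mean-field reinforcement learning: Mean-field MDP and mean-field Q-learning. *Annals of Applied Probability*, 33(6B):5334–5381, 2023.

M. Cúth and M. Johanis. Isometric embedding of $\ell_1$ into Lipschitz-free spaces and $\ell_\infty$ into their duals. *Proceedings of the AMS*, 145(8):3409–3421, 2017.

C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. In *ITCS*, 2012.

A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. In *NeurIPS*, 2020.

H. Gu, X. Guo, X. Wei, and R. Xu. Mean-field controls with Q-learning for cooperative MARL: Convergence and complexity analysis. *SIAM Journal on Mathematics of Data Science*, 3(4):1168–1196, 2021.

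L. A. Karlovitz. The construction and application of contractive retractions in 2-dimensional normed linear spaces. *Indiana University Mathematics Journal*, 22, 1972.

S. S. Khan, M. Mim, and M. I. Ostrovskii. Isometric copies of $\ell_\infty^n$ and $\ell_1^n$ in transportation cost spaces on finite metric spaces. arXiv:1907.01155, 2019.

S. Mekkaoui and H. Pham. Non-exchangeable mean field Markov decision processes with common noise: From Bellman equation to quantitative propagation of chaos. arXiv:2603.00009, 2026.

M. Motte and H. Pham. Mean-field Markov decision processes with common noise and open-loop controls. *Annals of Applied Probability*, 32(2):1421–1458, 2022.

G. Taturyan, C. Laclau, and S. Clémençon. A comprehensive view of fairness through distributional stability. arXiv:2609.37061, 2026.

## A DUALITY AND BELLMAN DETAILS

For a signed measure $q$, write $\langle g,q\rangle=\int g\,\mathrm dq$. If $q$ has mass zero, let $\|q\|=\sup_{\operatorname{Lip}(g)\le1}\langle g,q\rangle$. Kantorovich–Rubinstein duality gives $\mathcal W(p,p')=\|p-p'\|$.

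For distinct $a,b\in A$, put $d_{ab}=d_A(a,b)$. The *molecule* $m_{ab}=(\delta_a-\delta_b)/d_{ab}$ has norm one. For finite $A$, the unit ball of $\|\cdot\|$ is the convex hull of the molecules, since the two sets have the same polar.

*Proof of Proposition 3.* The set $\mathcal C_L(\mu')$ is convex and compact. So is the set of 1-Lipschitz scores vanishing at a fixed point. The minimax theorem gives

$$\operatorname{dist}\big(\nu,\mathcal C_L(\mu')\big)=\sup_{\operatorname{Lip}(\phi)\le1}\Big\{\int\phi\,\mathrm d\nu-\Phi_\phi(\mu')\Big\}.$$

Maximising over $\nu\in\mathcal C_L(\mu)$ and exchanging $\mu,\mu'$ proves (3).

Suppose that $V$ satisfies the bound in (4), and put $r=\mathcal W(\mu,\mu')\le\Delta$. Each law in $\mathcal C_L(\mu)$ is within $\Lambda r$ of one in $\mathcal C_L(\mu')$, and conversely. By (1),

$$|\mathcal T_LV(\mu)-\mathcal T_LV(\mu')|\le c_0\Lambda r+\beta C_\alpha(K_0\Lambda r)^\alpha\le C_\alpha r^\alpha.$$

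Value iteration from zero proves (4). □

## B PROOF OF UNIFORM REGULARITY

Let $A$ be flexible, with diameter $D$, and let $L>0$. Fix a score $\phi$ that is 1-Lipschitz in $z$. Write $\phi_a(z)=\phi(z,a)$ and

$$v_\pi(z)=\langle\phi(z,\cdot),\pi(z)\rangle,\qquad \operatorname{gap}(z,a)=\max_b\phi_b(z)-\phi_a(z).$$

Call $\pi\in\mathcal K_L$ *undominated* if no $\pi'\in\mathcal K_L$ has $v_{\pi'}\ge v_\pi$ everywhere and $v_{\pi'}\ne v_\pi$.

**Lemma 10 (Support of an undominated kernel).** *If $\pi$ is undominated and $\pi(z)(\{a\})>0$, then $\operatorname{gap}(z,a)\le16\kappa D/L$.*

*Proof.* Replace $d_A,\rho,\phi$ by $d_A/D$, $L\rho/D$, $L\phi/D$. We may thus assume $D=L=1$, so that $1/\kappa\le d_{ab}\le1$. The Lipschitz constraint is then automatic between points at distance at least one.

Write $p=\pi$, with coordinates $p_a$. Fix $z_0$, and put $r(z)=\rho(z,z_0)$ and $U=\{r\le2\}$. Each difference $\phi_a-\phi_b$ is 2-Lipschitz.

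**Step 1: two actions in use.** Suppose that $p$ is supported in $\{a,c\}$ throughout $U$, and that $\phi_a(z_0)-\phi_c(z_0)>2$. We claim that $p_c(z_0)=0$.

On $U$, replace $p_c$ by $\min\{p_c,r\}$ and give the removed mass to $a$. The new kernel is 1-Lipschitz on $U$. It differs from $p$ only where $r<1$, so it is 1-Lipschitz on $Z$. Wherever mass is moved, $\phi_a>\phi_c$. Since $p$ is undominated, no mass is moved, and the claim follows. This settles the case $|A|=2$.

**Step 2: the worst of three actions.** Let $A=\{1,2,3\}$. Suppose that, at $z_0$, action 1 is best and

$$G:=\phi_1-\phi_3>16\kappa,\qquad \phi_2\ge\phi_3-4.\tag{5}$$

We assume $p_3(z_0)>0$ and construct a dominating kernel.

We use the following standard observation. Given a map $h$ into signed measures of mass one and a fixed zero-mass measure $q$, consider the functions $t:Z\to\mathbb R$ for which $h+tq$ is 1-Lipschitz. Each constraint confines $t(z)-t(z')$ to an interval. These functions are therefore closed under maxima, minima and convex combinations.

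Put $y_1=d_{12}p_1$ and $y_3=d_{23}p_3$, so that

$$p=\delta_2+y_1m_{12}+y_3m_{32}.$$

The function $x=y_1+y_3=\mathcal W(p,\delta_2)$ is 1-Lipschitz. Set

$$q=m_{12}-m_{32},\qquad t_1=y_3,\qquad t_2=\tfrac12(1-r-y_1+y_3).$$

Then

$$p+t_1q=\delta_2+xm_{12},\qquad p+t_2q=\delta_2+\tfrac12(x+1-r)m_{12}+\tfrac12(x-1+r)m_{32}.$$

Both maps are 1-Lipschitz. For the second, use the identity $\frac12|s-s'|+\frac12|s+s'|=\max\{|s|,|s'|\}$. By the observation, $\widetilde p=p+tq$ is 1-Lipschitz, where

$$t=\frac1{2\kappa}\max\{0,\min\{t_1,t_2\}\}.$$

We have $t=0$ where $r\ge2$. Also $t(z_0)>0$, since $t_2(z_0)\ge y_3(z_0)/2$. The coordinates satisfy

$$\widetilde p_1\ge0,\qquad 0\le\widetilde p_3\le p_3,\qquad \widetilde p_2\ge-t/d_{12}.$$

It remains to correct a possibly negative second coordinate. The function $\ell=\langle d_A(1,\cdot),\widetilde p\rangle=d_{12}\widetilde p_2+d_{13}\widetilde p_3$ is 1-Lipschitz. Since $\|q\|\le2$ and $t\le p_3/(2\kappa)$, it satisfies $\ell\ge d_{13}p_3-2t\ge0$. With $q'=m_{21}-m_{31}$, the map

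$$\widetilde p-d_{12}\widetilde p_2\,q'=\delta_1+\ell m_{31}$$

is 1-Lipschitz. By the observation again, so is

$$p'=\widetilde p+t'q',\qquad t'=\max\{0,-d_{12}\widetilde p_2\}\in[0,t].$$

Where $t'=0$, all coordinates of $p'$ are nonnegative. Where $t'>0$, we have $p'_2=0$ and $0\le p'_3=\ell/d_{13}\le\widetilde p_3\le1$. Thus $p'$ is a probability kernel, and

$$p'-p=(t-t')m_{12}+t\,m_{23}+t'm_{13}.\tag{6}$$

Let $\overline\phi=(\phi_1,\max\{\phi_2,\phi_3\},\phi_3)(z_0)$. Its coordinates are nonincreasing and all $d_{ab}\le1$, so (6) gives $\langle\overline\phi,p'-p\rangle\ge tG$. On $U$, each $\phi_a-\phi_b$ is within 8 of $\overline\phi_a-\overline\phi_b$. The coefficients in (6) are nonnegative and sum to $2t$. Hence

$$v_{p'}-v_p\ge t(G-16\kappa).$$

This is nonnegative everywhere and positive at $z_0$, a contradiction.

**Step 3: the remaining three-action case.** Suppose that action 1 is best at $z_0$ and $G>16\kappa$, but $\phi_2(z_0)<\phi_3(z_0)-4$. Throughout $U$, we have $\phi_1>\phi_3>\phi_2$ and $\phi_1-\phi_2>16\kappa$. Apply Step 2 at each point of $U$, with actions 2 and 3 exchanged. It gives $p_2=0$ on $U$. Step 1 now gives $p_3(z_0)=0$.

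**Step 4: the square.** Here $\kappa=2$. Denote the opposite pairs by $\{a,\bar a\}$ and $\{c,\bar c\}$, and use the coordinates

$$\xi=p_a-p_{\bar a},\qquad \zeta=p_c-p_{\bar c},\qquad w=p_c+p_{\bar c}.$$

The eight side molecules have coordinates $2(\pm1,\pm1,\pm1)$, and the diagonal molecules are averages of these. The unit ball is therefore a cube. A kernel is 1-Lipschitz exactly when $\xi,\zeta,w$ are each 2-Lipschitz. The probability constraints are $|\xi|\le1-w$ and $|\zeta|\le w$.

First, for any opposite pair and any centre $z_0$,

$$\phi_a(z_0)-\phi_{\bar a}(z_0)>2\quad\Longrightarrow\quad p_{\bar a}(z_0)=0.\tag{7}$$

Indeed, replace $\xi$ by $\max\{\xi,\min\{1-w,1-2r\}\}$. This respects all constraints and moves mass from $\bar a$ to $a$, only where $r<1$. It removes all mass from $\bar a$ at $z_0$, so it would dominate $p$ if (7) failed.

Now let $a$ be best at $z_0$. Its opposite is covered by (7). Suppose that an adjacent action $c$ has gap greater than 32 and $p_c(z_0)>0$. By (7), $\phi_{\bar c}(z_0)\le\phi_c(z_0)+2$. Set

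$$w'=\min\{w,2r\},\qquad \zeta'=\max\{-w',\min\{\zeta,w'\}\}.$$

These functions are 2-Lipschitz and differ from $w,\zeta$ only where $r<1/2$. Neither $p_c$ nor $p_{\bar c}$ increases, and both become zero at $z_0$. There are two cases.

- If $\phi_{\bar a}(z_0)\ge\phi_a(z_0)-6$, keep $\xi$. The removed mass is shared equally by $a$ and $\bar a$.
- Otherwise, (7) gives $p_{\bar a}=0$ on $U$, so $\xi=1-w$ there. Replace $\xi$ by $1-w'$ on $U$, which gives all removed mass to $a$. The resulting kernel is 1-Lipschitz on $U$, and hence on $Z$ as in Step 1.

Wherever mass moves, each receiving action beats each donating action by more than $32-2-6-1>0$. This contradicts the assumption that $p$ is undominated. □

*Proof of Theorem 5.* The case $L=0$ follows from (2). Let $L>0$, and fix $\mu$ and a 1-Lipschitz score $\phi$. Among the maximisers of $\int v_\pi\,\mathrm d\mu$, choose one that maximises $\int v_\pi\,\mathrm d\mu_1$ for a fixed probability measure $\mu_1$ of full support. This kernel exists by compactness. It is undominated because the functions $v_\pi$ are continuous.

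Fix $z,z'$ and put $r=\rho(z,z')$. By Lemma 10, on the union of the supports of $\pi(z)$ and $\pi(z')$,

$$0\le\operatorname{gap}(z,\cdot)\le16\kappa D/L+2r.$$

The total variation distance between these two laws is at most $\min\{1,\kappa Lr/D\}$. Therefore

$$|v_\pi(z)-v_\pi(z')|\le r+\Big(\frac{16\kappa D}L+2r\Big)\min\Big\{1,\frac{\kappa Lr}D\Big\}\le(16\kappa^2+3)r.$$

It follows that

$$\Phi_\phi(\mu')\ge\int v_\pi\,\mathrm d\mu'\ge\Phi_\phi(\mu)-(16\kappa^2+3)\mathcal W(\mu,\mu').$$

Exchange $\mu,\mu'$ and apply Proposition 3. □

## C THE OBSTRUCTION ON RIGID ACTION SPACES

**Definition 11 (Lock).** A lock consists of molecules $m_1,\dots,m_k$, with $k\ge3$, and a Lipschitz function $\psi$ on $A$ with $\langle\psi,m_1\rangle\ne0$, satisfying the following condition. For each $\sigma\in\{-1,1\}^k$, there are Lipschitz functions $g_j^\sigma$ such that

$$\psi=\sum_{j=1}^kg_j^\sigma,\qquad \sigma_j\langle g_j^\sigma,m_j\rangle=\operatorname{Lip}(g_j^\sigma).\tag{8}$$

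**Lemma 12.** *Every rigid space has a lock, with $k=3$ if it is infinite and $k\le\binom{|A|}2$ otherwise.*

### C.1 Finite spaces

*Proof.* Let $n=|A|\ge4$, and let $E$ be the $(n-1)$-dimensional space of zero-mass measures. The vertices of its unit ball are molecules $\pm m_1,\dots,\pm m_k$. The dual ball $P$ consists of the 1-Lipschitz functions modulo constants. Its facets are

$$P_m=\{g\in P:\langle g,m\rangle=1\},\qquad m=\pm m_j.$$

Call $q\in E\setminus\{0\}$ *free* if, on each facet, $\langle\cdot,q\rangle$ is everywhere nonnegative or everywhere nonpositive.

It suffices to show that the free vectors do not span $E$. In that case, choose a nonconstant $\psi$ annihilating them, and reorder so that $\langle\psi,m_1\rangle\ne0$. For each $\sigma$, the convex cone generated by the facets $P_{\sigma_jm_j}$ is finitely generated, hence closed. If it missed $\psi$, separation would give a vector $q$ nonnegative on these facets with $\langle\psi,q\rangle<0$. Since $P_{-m}=-P_m$, this vector would be free, a contradiction. Membership in the cone is exactly (8), after absorbing an additive constant.

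Fix a free vector $q$. Let $M_q$ be the set of vertices $m$ for which $m-m'$ is a nonzero multiple of $q$ for some vertex $m'$. We claim that

$$\langle g,q\rangle=0\ \text{ and }\ \langle g,m\rangle\le1\text{ for all }m\in M_q\quad\Longrightarrow\quad\operatorname{Lip}(g)\le1.\tag{9}$$

Take a relative interior point of a facet of the section $P\cap q^\perp$. If it belonged to only one facet $P_m$, it would be relatively interior to $P_m$. Freeness would then force $q$ to vanish on $P_m$, which spans $E^*$. So the point lies in two distinct facets $P_m,P_{m'}$.

Both $m$ and $m'$ equal one on the chosen facet of the section, and that facet spans $q^\perp$. Hence $m-m'\in\mathbb Rq$. Every facet of the section is thus defined by a member of $M_q$, proving (9). As the section is bounded, $M_q\cup\{q\}$ spans $E$.

A difference of two distinct molecules is supported on the whole union of their supports, with one exception: $\pm(m_{ac}-m_{bc})$ when $d_{ac}=d_{bc}$. If $q$ has at least three support points, all members of $M_q$ are consequently supported in $\operatorname{supp}q$. Spanning then forces $\operatorname{supp}q=A$ and $n=4$. This leaves two types of free vector.

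**Two support points.** Let $q$ be a multiple of $\delta_a-\delta_b$. Then

$$M_q\subset\{\pm m_{ab}\}\cup\{\pm m_{ac},\pm m_{bc}:d_{ac}=d_{bc}\}.$$

Spanning gives $d_{ac}=d_{bc}$ for all $c\notin\{a,b\}$. For two such points $c,c'$, apply (9) to the function equal to $d_{ac}$ at $c$, to $-d_{ac'}$ at $c'$, and to zero elsewhere. Together these give

$$d_{ac}=d_{bc},\qquad d_{cc'}=d_{ac}+d_{ac'}\qquad\text{for distinct }c,c'\notin\{a,b\}.\tag{10}$$

Distinct pairs satisfying (10) are disjoint. Indeed, if $\{a,b\}$ and $\{a,c\}$ both satisfied it, a fourth point $c'$ would give $d_{ac'}=d_{cc'}=d_{ac}+d_{ac'}$. Two disjoint pairs satisfying (10) form a square. This type therefore accounts for at most $n/2$ lines, and for at most one when $n=4$ and $A$ is rigid.

**Four support points.** Here $A=\{1,2,3,4\}$. Each representation of a multiple of $q$ as $m-m'$ partitions $A$ into two pairs of zero $q$-mass. One partition supplies only two dimensions to $M_q\cup\{q\}$, so at least two partitions occur. Label them $12|34$ and $14|23$. Then

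$$q\in\mathbb R(\delta_1-\delta_2+\delta_3-\delta_4),\qquad d_{12}=d_{34},\qquad d_{14}=d_{23},$$

and the third partition does not occur. Applying (9) to $g=(0,d_{12},d_{12}+d_{14},d_{14})$ gives $d_{13}=d_{12}+d_{14}$. By symmetry, $d_{24}$ has the same value. Thus $13$ and $24$ are exactly the pairs at maximal distance, which determines the line $\mathbb Rq$. This type accounts for at most one line.

The free vectors therefore span at most two dimensions if $n=4$, and at most $n/2<n-1$ if $n\ge5$. □

### C.2 Infinite spaces

*Proof.* It suffices to find functions $\psi_1,\psi_2,\psi_3$ and molecules $m_1,m_2,m_3$ with

$$\sum_{j=1}^3|\psi_j(a)-\psi_j(b)|\le d_A(a,b)\quad\text{for all }a,b,\qquad \langle\psi_j,m_j\rangle=1.\tag{11}$$

These conditions imply $\langle\psi_i,m_j\rangle=0$ for $i\ne j$. Then (8) holds with $\psi=\psi_1$, $g_1^\sigma=0$, and

$$g_2^\sigma=\tfrac12(\psi_1+\sigma_2\psi_2-\sigma_3\psi_3),\qquad g_3^\sigma=\tfrac12(\psi_1-\sigma_2\psi_2+\sigma_3\psi_3).$$

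Write $T_{a,t}=(t-d_A(a,\cdot))_+$. If $t_i+t_j\le d_A(a_i,a_j)$ for $i\ne j$, the tents $T_{a_i,t_i}$ are positive on disjoint sets. The triangle inequality then gives

$$\sum_i|T_{a_i,t_i}(a)-T_{a_i,t_i}(b)|\le d_A(a,b).$$

If $A$ has three accumulation points $a_j$, choose $b_j\ne a_j$ sufficiently close to $a_j$. Take $\psi_j=T_{a_j,d_A(a_j,b_j)}$ and $m_j=m_{a_jb_j}$.

Otherwise, $A$ contains a convergent sequence of distinct isolated points $a_i$. Let $b_i$ be a nearest neighbour of $a_i$, at distance $r_i>0$. Then $r_i\to0$. By Ramsey's theorem, we may assume that $d_A(a_i,a_l)\ge r_i+r_l$ holds either for all distinct $i,l$ or for none. In the first case, take $\psi_j=T_{a_j,r_j}$ and $m_j=m_{a_jb_j}$.

In the second case, choose three disjoint pairs of indices successively. For the $j$th pair $(i,l)$, choose $0<t_i<r_i$ and $0<t_l<r_l$ with $t_i+t_l=d_A(a_i,a_l)$. Put

$$\psi_j=T_{a_i,t_i}-T_{a_l,t_l},\qquad m_j=m_{a_ia_l}.$$

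Choose each later index $i'$ so that $r_{i'}<r_i-t_i$ for all previously chosen indices $i$ from earlier pairs. Then $t_i+t_{i'}<r_i\le d_A(a_i,a_{i'})$. All six tents satisfy the separation condition, and (11) follows. □

## D PROOF OF THE COLLAPSE

### D.1 A lattice that amplifies displacements

Fix a lock. We may add a constant to $\psi$ or multiply it by a nonzero number, using the decomposition for $-\sigma$ when that number is negative. Let $p_0$ be uniform on the union of the supports of the $m_j$, and normalise so that

$$\langle\psi,p_0\rangle=0,\qquad\langle\psi,m_1\rangle=1.$$

Choose $\eta>0$ such that $p_0+\sum_jt_jm_j$ is a probability measure for all $t\in[0,2\eta]^k$. Below, $C$ denotes constants depending only on $A$ and these choices.

For an even integer $N\ge2$ and $\theta\in[\eta,2\eta]$, define

$$\pi_{N,\theta}(y)=p_0+\theta\sum_{j=1}^k\operatorname{dist}(Ny_j,2\mathbb Z)\,m_j,\qquad y\in[0,1]^k.$$

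This kernel is $\theta N$-Lipschitz for the $\ell_1$ metric. It equals $p_0$ at $y^\dagger=(1,\dots,1)$. Let

$$G_N=\{y\in N^{-1}\mathbb Z_{\ge0}^k:|y|_1\le1\},$$

and let $\omega_N$ be the probability measure on $G_N$ with weights proportional to $N^{N|y|_1}$. Each forward lattice step multiplies the weight by $N$. Write $\mathbf e_j$ for the coordinate vectors. For $b\in(0,1]$ and $0\le\varepsilon\le b\,\omega_N(0)$, set

$$\omega^\varepsilon=(1-b)\delta_{y^\dagger}+b\,\omega_N+\varepsilon(\delta_{\mathbf e_1/N}-\delta_0).\tag{12}$$

Then $\mathcal W(\omega^\varepsilon,\omega^0)=\varepsilon/N$.

**Lemma 13 (Amplification).** *There are $c_1>0$ and $N_0$ such that, for all even $N\ge N_0$, all $\theta,b,\varepsilon$ as above, and every $\theta N$-Lipschitz kernel $\pi:[0,1]^k\to\mathcal P(A)$,*

$$\mathcal W(\omega^\varepsilon\otimes\pi,\ \omega^0\otimes\pi_{N,\theta})\ge c_1\varepsilon.$$

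*Proof.* Denote the left side by $W$. Put

$$w(y)=\omega^\varepsilon(\{y\}),\qquad q(y)=\pi(y)-\pi_{N,\theta}(y),\qquad R=\sum_{y\in G_N}w(y)\|q(y)\|.$$

The difference of the two joint laws is

$$\Sigma=\sum_{y\in G_N\cup\{y^\dagger\}}w(y)\,\delta_y\otimes q(y)+\varepsilon\big(\delta_{\mathbf e_1/N}\otimes(p_0+\theta m_1)-\delta_0\otimes p_0\big).$$

For each $y\in G_N$, choose a 1-Lipschitz function $h_y$ with $|h_y|\le\operatorname{diam}A$ and $\langle h_y,q(y)\rangle=\|q(y)\|$. Put $h_{y^\dagger}=0$. Distinct sites are at least $1/N$ apart, so $(y,a)\mapsto h_y(a)/N$ is $C$-Lipschitz on $(G_N\cup\{y^\dagger\})\times A$. Testing $\Sigma$ against it gives

$$R/N\le C(W+\varepsilon/N).\tag{13}$$

Next, fix $y\in G_N$ with $|y|_1<1$, and put $y^j=y+\mathbf e_j/N\in G_N$. There are signs $\sigma_j$ with $\pi_{N,\theta}(y^j)-\pi_{N,\theta}(y)=\theta\sigma_jm_j$. The Lipschitz constraint on $\pi$ reads

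$$\|\theta\sigma_jm_j+q(y^j)-q(y)\|\le\theta.$$

Pairing with $g_j^\sigma$ and using (8) yields $\langle g_j^\sigma,q(y)\rangle\ge\langle g_j^\sigma,q(y^j)\rangle$. Summing over $j$, we obtain

$$\langle\psi,q(y)\rangle\ge-C\sum_{j=1}^k\|q(y^j)\|.\tag{14}$$

Also $w(y)\le2b\,\omega_N(y)$, while $w(y^j)\ge Nb\,\omega_N(y)$ because $y^j\ne0$. Hence $w(y)\le2w(y^j)/N$.

Finally, test $\Sigma$ against the $C$-Lipschitz function $(1-|y|_1)_+\psi(a)$. It vanishes at $y^\dagger$ and on the last layer of $G_N$. Each site has at most $k$ predecessors, so (14) and then (13) give

$$CW\ge\varepsilon\theta(1-1/N)-CR/N\ge\varepsilon\eta/2-C(W+\varepsilon/N).$$

For large $N$, this proves the lemma. □

### D.2 One model for all large $L$

*Proof of Theorem 6.* Write $x=(\tau,y)\in[0,1]\times[0,1]^k$. The coordinate $\tau$ will encode the lattice parameters. Set

$$b(\tau)=\operatorname{dist}\big(\tau,\{0\}\cup\{2^{-n}:n\ge0\}\big).$$

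On the interval $2^{-n}<\tau<2^{1-n}$, where $n\ge1$, put $N=2n$ and $\theta=\eta2^n\tau$. For $s\ge0$, let $\omega_{\tau,s}$ be the measure (12) with

$$b=b(\tau),\qquad\varepsilon=\min\{Ns,\ b(\tau)\omega_N(0)\}.$$

Define the reference law $\nu_\tau=\omega_{\tau,0}\otimes\pi_{N,\theta}$. When $b(\tau)=0$, put $\omega_{\tau,s}=\delta_{y^\dagger}$ and $\nu_\tau=\delta_{y^\dagger}\otimes p_0$.

The map $\tau\mapsto\nu_\tau$ is Lipschitz. Within one interval, $b(\tau)\le2^{-n}$, so

$$\mathcal W(\nu_\tau,\nu_{\tau'})\le C|b(\tau)-b(\tau')|+k\,b(\tau)|\theta-\theta'|\le C|\tau-\tau'|.$$

For any other pair, the distance is at most $C(b(\tau)+b(\tau'))\le C|\tau-\tau'|$.

**Sampling.** For $e=(e_1,e_2)$ uniform on $[0,1]^2$, define $Y(\tau,s,e)$ as follows. If $e_1\ge b(\tau)$, return $y^\dagger$. Otherwise, use $e_2$ to draw $y\sim\omega_N$, by a fixed Borel rule for each $N$. If $y=0$ and $e_1<Ns/\omega_N(0)$, return $\mathbf e_1/N$. In the remaining cases, return $y$.

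The result has law $\omega_{\tau,s}$. Changing $s$ to $s'$ moves it by $1/N$ with probability at most $N|s-s'|$. Changing $\tau$ to $\tau'$ affects it with probability at most $|\tau-\tau'|$. Thus

$$\mathbb E|Y(\tau,s,e)-Y(\tau',s',e)|_1\le k|\tau-\tau'|+|s-s'|.\tag{15}$$

**The model.** For $\nu\in\mathcal P(Z\times A)$, let $\bar\tau=\int\tau\,\mathrm d\nu$, and denote marginals by superscripts. Put

$$S(\nu)=\mathcal W(\nu^{y,a},\nu_{\bar\tau})-\mathcal W(\nu^y,\omega_{\bar\tau,0}).$$

This function is bounded and Lipschitz. It is nonnegative because projection decreases $\mathcal W$. Define

$$f(u,(\tau,y),a,\nu)=-S(\nu),\qquad F(u,(\tau,y),a,\nu,e,e^0)=\big(\tau,Y(\tau,S(\nu),e)\big).$$

Assumption 1 follows from (15). The model does not depend on $L$, $\beta$ or $\lambda$.

**The unrestricted value.** Given $\mu$, couple $\mu^y$ optimally with $\omega_{\bar\tau,0}$. Give each agent an action drawn from the reference kernel at its partner. Disintegration produces a Borel kernel for which the two terms of $S$ agree. The maximal reward is therefore zero at every $\mu$. Hence zero solves the unrestricted Bellman equation, proving (i).

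**The restricted value.** For every large $L$, there is an even $N\ge N_0$ with $\theta=L/N\in(\eta,2\eta)$. Fix the corresponding $\tau$, and put

$$\bar s=\frac{b(\tau)\omega_N(0)}N>0,\qquad\mu_s=\lambda\otimes\delta_\tau\otimes\omega_{\tau,s}\quad(0\le s\le\bar s).$$

Then $\mathcal W(\mu_s,\mu_{s'})=|s-s'|$. From $\mu_s$, a kernel $\pi$ leads deterministically to $\mu_{s'}$ with $s'=\min\{S(\mu_s\otimes\pi),\bar s\}$.

If $\pi\in\mathcal K_L$, its label average $y\mapsto\int\pi(u,\tau,y)\,\lambda(\mathrm du)$ is $L$-Lipschitz. Lemma 13, with $\varepsilon=Ns$, gives

$$\mathcal W\big((\mu_s\otimes\pi)^{y,a},\nu_\tau\big)\ge c_1Ns.\tag{16}$$

Put $c=c_1/(4\eta)$. Since $N>L/(2\eta)$, for large $L$ we obtain

$$S(\mu_s\otimes\pi)\ge(c_1N-1)s\ge cLs.\tag{17}$$

Let $\pi^0(u,\tau,y)=\pi_{N,\theta}(y)$, with $N,\theta$ now fixed. This kernel belongs to $\mathcal K_L$. By (16), $\mu_0\otimes\pi^0$ is at distance at least $cLs$ from $\mathcal C_L(\mu_s)$, so $\Lambda_L\ge cL$. Moving only the displaced mass also gives

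$$S(\mu_s\otimes\pi^0)\le Ns(1/N+\theta)-s=Ls.\tag{18}$$

In particular, $\pi^0$ keeps the population at $\mu_0$ with zero reward. Since rewards are nonpositive, $V_L(\mu_0)=0$.

Take $L$ large enough that $\beta cL>1$, and start from $\mu_s$ with $0<s\le\bar s$. By (17), every sequence of kernels in $\mathcal K_L$ produces states $\mu_{s_t}$ with $s_t\ge\min\{(cL)^ts,\bar s\}$. At time

$$T=\left\lceil\frac{\log(\bar s/s)}{\log(cL)}\right\rceil,$$

the state is $\mu_{\bar s}$ and the reward is at most $-\bar s$. Therefore

$$V_L(\mu_s)\le-\beta^T\bar s\le-\beta\,\bar s^{\,1-\gamma_L}s^{\gamma_L}.\tag{19}$$

Letting $s\downarrow0$ proves $\mathrm H(V_L)\le\gamma_L$. The lower bound on $\mathrm H(V_L)$ follows from Proposition 3 with $\Lambda=1+L$. □

## E PROOFS FOR FINITE-NET Q-LEARNING

*Proof of Corollary 9.* For (i), we insert the uniform modulus into the projection argument of Anonymous (2026, Appendix F). Equations (1), (2) and (4) give

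$$|Q_L(\mu,\pi)-Q_L(\mu',\pi')|\le\varpi\big((1+L)\mathcal W(\mu,\mu')+d_\infty(\pi,\pi')\big).\tag{20}$$

Put $\delta=C_\alpha\epsilon_\mu^\alpha+\varpi(\epsilon_\pi)$. First compare $V_L(\mu)$ with $V_L(\Pi\mu)$ using (4), and then apply (20) at the fixed state $\Pi\mu$. This yields

$$\Big|V_L(\mu)-\max_{\pi\in\mathcal R_\pi}Q_L(\Pi\mu,\pi)\Big|\le\delta.$$

Subtracting the two fixed-point equations gives $B_{\mathcal R}\le\beta(B_{\mathcal R}+\delta)$, which is the first bound. Greediness and (20) give

$$V_L(\mu)\le Q_L(\mu,\pi_{\mathcal R}(\mu))+\delta+2B_{\mathcal R}+\varpi((1+L)\epsilon_\mu).$$

Iterating this inequality along the greedy policy proves the second bound.

For (ii), use the notation of Appendix D.2. Take $\epsilon_\mu$ small enough that $s=\epsilon_\mu/(2L)\le\bar s$. Let $\mathcal R_\mu$ be a maximal $\epsilon_\mu$-separated set containing $\mu_s$, and let $\mathcal R_\pi$ be any finite $\epsilon_\pi$-net containing $\pi^0$.

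By (17)–(18), the successor of $(\mu_s,\pi^0)$ is $\mu_{s'}$ with $s\le s'\le\epsilon_\mu/2$. It is at distance less than $\epsilon_\mu/2$ from $\mu_s$, so it projects back to $\mu_s$. The projected Bellman equation and (18) then give

$$Q_{\mathcal R}(\mu_s,\pi^0)\ge-\frac{\epsilon_\mu}{2(1-\beta)}.$$

On the other hand, $Q_L(\mu_s,\pi^0)\le V_L(\mu_s)$. By (19),

$$B_{\mathcal R}\ge\beta\,\bar s^{\,1-\gamma_L}\Big(\frac{\epsilon_\mu}{2L}\Big)^{\gamma_L}-\frac{\epsilon_\mu}{2(1-\beta)}.$$

Since $\gamma_L<1$, the first term dominates for small $\epsilon_\mu$. □
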